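# A Short Proof of Exact Blind Community Detection from Signals on Multiple Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Communities in a network can be identified from nodal data even when no edge is observed. Roddenberry, Schaub, Wai, and Segarra gave guarantees for this task when every signal is white noise filtered on a fresh graph from a planted partition model. They select the number of communities by minimum description length (MDL) and recover the partition by spectral clustering. We give a short proof of all their asymptotic and finite-sample guarantees, with explicit constants. For order selection, the MDL fit is a minimum over a noise level, and one substitution compares the true order with every competitor. For partition recovery, we project the eigenvector equation and count the node pairs that a wrong partition separates. The only probabilistic tool is the matrix Bernstein inequality. The argument also gives a finite-sample condition against overestimating the order, which the original work left open.

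## I. Introduction

In many networked systems, measurements are available at the nodes while the links are hidden and change from one measurement to the next. There is then no single graph to reconstruct, but the division of the nodes into groups may persist. *Blind community detection* seeks to learn these groups from the nodal measurements alone.

Roddenberry, Schaub, Wai, and Segarra [1] studied this problem for graphs drawn independently from a planted partition model (PPM). Their two main theorems state that the eigenvalues of the sample covariance reveal the number of groups, and that its leading eigenvectors reveal the groups themselves. In this paper, *we derive both theorems from one elementary argument for each task*.

### A. Related literature

The observation model was introduced in [2], where consistency was shown for two communities. The finite-sample analysis of partition recovery in [1] combines a $k$-means perturbation bound, a norm comparison from [3], the Davis–Kahan theorem [4], and a computation of the cost of mislabeling a node. Related blind inference problems are treated by similar perturbation arguments in [5], [6]. We know of no later simplification of the proofs in [1].

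We keep the triangle inequality underlying those arguments. We apply it using the known description of the $k$-means cost as a distance between projectors, as in Bach and Jordan [7]; see [8] for the geometry of partitions under this distance. Our eigenvector estimate is the elementary special case of the idea of [4] in which all unwanted eigenvalues coincide. We derive it in one line.

The MDL criterion used here is due to Wax and Kailath [9]. The variational formula below is the maximization over the noise variance in their Gaussian likelihood. Zhao, Krishnaiah, and Bai [10] proved consistency of such criteria through the law of the iterated logarithm and a Taylor expansion; see [11] for more recent asymptotic results. The observation that overfitting gains only a second-order term goes back at least to [10].

### B. Contributions and outline

We prove Theorems 1 and 2 of [1] under the same assumptions, without using any of its intermediate results. There are three simplifications.

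First, we never compare the sample MDL criterion with its population version. A single inequality between orders replaces Lemmas 1 and 2 of [1], its appendix, and its separate asymptotic argument. The same inequality controls overestimation.

Second, we bound the $k$-means cost of the *true* partition directly, and exclude all wrong partitions by counting separated pairs. No subspace perturbation theorem or matching of labels is needed.

Third, symmetry replaces the computation of the covariance from nine filter moments.

Sections II and III describe the setting, and Section IV states the results. Sections V and VI contain the proofs, and Section VII concludes.

## II. Preliminaries: Graph Signals and Random Graph Models

**General notation.** We write $\|\cdot\|_2$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\mathbf 1$ for the all-ones vector. Logarithms are natural. Eigenvalues of symmetric matrices are listed in decreasing order, and $X\preceq Y$ means that $Y-X$ is positive semidefinite. By the min–max principle,

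$$X\preceq Y\quad\Longrightarrow\quad\lambda_j(X)\le\lambda_j(Y)\ \text{ for all }j.\tag{1}$$

**Graph filters.** The shift operator $S$ of an undirected graph on $\{1,\dots,n\}$ is its adjacency matrix or its Laplacian. A graph filter is a fixed polynomial $\mathcal H(S)=\sum_{l=0}^Th_lS^l$.

**Planted partition model.** The nodes form $k\ge2$ communities of equal size $s=n/k\ge2$. We write $i\sim j$ when $i$ and $j$ share a community. Edges appear independently, with probability $a/n$ within communities and $b/n$ between them.

**Partition projectors.** We identify a partition into $k$ nonempty clusters with a matrix $Q$. Its entry $Q_{ij}$ is $1/t$ if $i$ and $j$ lie in a common cluster of size $t$, and is $0$ otherwise. This matrix averages over clusters and is an orthogonal projector of rank $k$. The projector of the planted partition is denoted by $P$.

## III. Problem Statement and Algorithms

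### A. System model and problem statement

We observe the i.i.d. signals

$$y^{(\ell)}=\mathcal H(S^{(\ell)})\,w^{(\ell)},\qquad\ell=1,\dots,m.$$

The $S^{(\ell)}$ come from independent draws of one PPM. The excitations $w^{(\ell)}$ are i.i.d., independent of the graphs, and have zero mean and identity covariance.

**Problem 1 (Model order selection).** Determine $k$ from the signals.

**Problem 2 (Partition recovery).** Determine $P$ from the signals and $k$.

### B. Blind identification algorithms

Both algorithms of [1] use the sample covariance $\widehat C=\frac1m\sum_\ell y^{(\ell)}y^{(\ell)\top}$. Denote its eigenvalues by $\hat\lambda_j$ and corresponding orthonormal eigenvectors by $\hat v_j$.

**Algorithm 1.** Return a minimizer $k^\star$ over $p\in\{1,\dots,n\}$ of

$$\mathsf{MDL}(p)=J(p)+\frac p2(2n-p)\frac{\log m}m,$$

where $J(n)=0$ and, for $p<n$,

$$J(p)=(n-p)\log\mu_p-\sum_{j>p}\log\hat\lambda_j,\qquad\mu_p=\frac1{n-p}\sum_{j>p}\hat\lambda_j.$$

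**Algorithm 2.** Apply $k$-means to the rows of $\widehat V=[\hat v_1,\dots,\hat v_k]$. That is, return a partition projector $Q$ minimizing

$$F(Q)=\|(I-Q)\widehat V\|_F^2.$$

As in [1, Proposition 4], $k$-means is solved optimally; Remark 2 covers approximate solutions. Ties may be broken arbitrarily. On the event used to analyze Algorithm 1, all $\hat\lambda_j$ are positive, so the criterion is well defined.

## IV. Main Results

Let $H=\mathcal H(S^{(\ell)})$. Since the excitation is white and independent of $H$, the signal covariance is $C=\mathbb E[HH^\top]$. A permutation matrix $\Pi$ that maps communities onto communities preserves the law of the graph, and $\mathcal H(\Pi S\Pi^\top)=\Pi\mathcal H(S)\Pi^\top$. Hence $\Pi C\Pi^\top=C$, so $C$ has only three kinds of entries:

$$C_{ij}=\begin{cases}c_3,&i=j,\\c_1,&i\sim j,\ i\ne j,\\c_2,&i\not\sim j.\end{cases}\tag{2}$$

These are the constants of [1], where the sums $\sum_l\mathbb E[H_{il}H_{jl}]$ are written out by the type of $l$.

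**Assumption 1.** We have $c_3>c_1>c_2\ge0$, and $\|y^{(\ell)}\|_2^2\le r$ almost surely.

Define the noise level, the spectral gap, and the relative gap by

$$\sigma=c_3-c_1,\qquad\Delta=\frac nk(c_1-c_2),\qquad\tau=\frac\Delta{\sigma+\Delta}\in(0,1).$$

**Theorem 1.** *Under Assumption 1, with probability tending to one as $m\to\infty$:*

1. *(Problem 1) Algorithm 1 returns $k^\star=k$.*
2. *(Problem 2) Algorithm 2 returns the planted partition.*

**Theorem 2.** *Let Assumption 1 hold and let $\delta\in(0,1)$.*

1. *(Problem 1) If*
$$m\ge\frac{192\,r}{\tau^2(c_3-c_1)}\log\frac{2nm}\delta,\tag{3}$$
*then $k^\star\ge k$ with probability at least $1-\delta$. If in addition*
$$\log m>\frac{54\,r}{n(c_3-c_1)}\log\frac{2n}\delta,\tag{4}$$
*then $k^\star=k$ with probability at least $1-\delta$.*

2. *(Problem 2) If*
$$m\ge\frac{48\,k^2r\|C\|_2}{n(c_1-c_2)^2}\log\frac{2n}\delta,\tag{5}$$
*then Algorithm 2 returns the planted partition with probability at least $1-\delta$.*

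**Remark 1 (Relation to [1]).** Theorem 1 is [1, Theorem 1]. In [1, Theorem 2], the requirements are $m=\widetilde\Omega((c_1-c_2)^{-2})$ for exact recovery and, for sufficiently large $n$ and $m$, $m=\widetilde\Omega((c_3-c_1)^{-2})$ for $k^\star\ge k$. That notation suppresses logarithms and the dependence on the other parameters, including $r$ and $\|C\|_2$.

Condition (5) is the first requirement made explicit. For the second, let $n\ge k(c_3-c_1)/(c_1-c_2)$, so that $\tau\ge1/2$. Since $\|C\|_2\ge c_3-c_1$, condition (3) then follows from

$$m\ge\frac{768\,r\|C\|_2}{(c_3-c_1)^2}\log\frac{2nm}\delta.$$

The $m$ on the right costs only a logarithm, because $m\ge K\log(K'm)$ holds whenever $m\ge2K\log(2KK')$. Thus Theorem 2 contains [1, Theorem 2]. The Appendix compares the suppressed factors.

Like [1], we use a standard bound on sample covariances.

**Proposition 1.** *Let $x_1,\dots,x_m\in\mathbb R^n$ be i.i.d. with $\|x_\ell\|_2^2\le R$ almost surely and $\mathbb E[x_\ell x_\ell^\top]=\Sigma$. If $0<t\le\|\Sigma\|_2$ and $m\ge3R\|\Sigma\|_2\,t^{-2}\log(2n/\delta)$, then with probability at least $1-\delta$,*

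$$\Big\|\frac1m\sum_\ell x_\ell x_\ell^\top-\Sigma\Big\|_2\le t.$$

*Proof.* The matrix Bernstein inequality [12, Theorem 1.4] applies to independent, centered, symmetric $n\times n$ matrices with $\|X_\ell\|_2\le R$ and $\|\sum_\ell\mathbb EX_\ell^2\|_2\le v$. Used for both signs, it gives

$$\Pr\Big(\Big\|\sum_\ell X_\ell\Big\|_2\ge u\Big)\le2n\exp\Big(-\frac{u^2/2}{v+Ru/3}\Big).$$

Take $X_\ell=x_\ell x_\ell^\top-\Sigma$. Then $-RI\preceq X_\ell\preceq RI$ and $\mathbb EX_\ell^2\preceq R\Sigma$. With $u=mt$ and $v=mR\|\Sigma\|_2$, the right side is at most $2n\exp(-3mt^2/(8R\|\Sigma\|_2))\le\delta$. ∎

## V. Proof of Theorem 1

### A. Spectrum of the population covariance

Equation (2) says that $C=\sigma I+\Delta P+c_2\mathbf 1\mathbf 1^\top$. Since $P\mathbf 1=\mathbf 1$ and $c_2\ge0$, the eigenvalues of $C$ satisfy

$$\lambda_1\ge\lambda_2=\dots=\lambda_k=\sigma+\Delta,\qquad\lambda_{k+1}=\dots=\lambda_n=\sigma,\tag{6}$$

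and

$$(I-P)\,C=\sigma(I-P).\tag{7}$$

### B. Deducing Theorem 1

Fix the model and any $\delta\in(0,1)$. Conditions (3)–(5) hold for all sufficiently large $m$. By Theorem 2, each algorithm then returns the correct answer with probability at least $1-\delta$. Since $\delta$ is arbitrary, Theorem 1 follows. ∎

It remains to prove Theorem 2 from (6), (7), and Proposition 1.

## VI. Proof of Theorem 2

### A. Proof of Theorem 2 (Problem 1)

**Locating the eigenvalues.** Put

$$\eta=\sqrt{\frac{3r\log(2n/\delta)}{\sigma m}},\qquad\beta=\frac{n\log m}m.$$

Since $r\ge\operatorname{tr}C\ge n\sigma$, condition (3) gives $\eta\le\tau/8$ and $\beta<\tau^2/64$. Condition (4) says exactly that $\beta>18\eta^2$.

Apply Proposition 1 to $x_\ell=C^{-1/2}y^{(\ell)}$, with $\Sigma=I$, $R=r/\sigma$, and $t=\eta$. With probability at least $1-\delta$, we obtain $(1-\eta)C\preceq\widehat C\preceq(1+\eta)C$. By (1),

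$$(1-\eta)\lambda_j\le\hat\lambda_j\le(1+\eta)\lambda_j\quad\text{for all }j.\tag{8}$$

The rest of the argument is deterministic on this event.

**Comparing two orders.** Let $\phi(x)=x-1-\log x$. Since $\phi(1+u)=\int_0^u\frac z{1+z}\,dz$, this function increases on $[1,\infty)$ and

$$u^2/4\le\phi(1+u)\le u^2/2\qquad(0\le u\le1).\tag{9}$$

Differentiating in $t$ shows that

$$J(p)=\min_{t>0}\ \sum_{j>p}\phi(\hat\lambda_j/t),$$

with the minimum attained at $t=\mu_p$. For $p=n$ the sum is empty, and we set $\mu_n=\hat\lambda_n$. Substituting $t=\mu_p$ into the minimization for $J(k)$ gives the key inequality

$$J(p)-J(k)\ \ge\ \sum_{j>p}\phi(\hat\lambda_j/\mu_p)-\sum_{j>k}\phi(\hat\lambda_j/\mu_p).\tag{10}$$

All but $|p-k|$ terms cancel. Meanwhile, the penalty at $p$ minus the penalty at $k$ equals

$$(p-k)\Big(1-\frac{p+k}{2n}\Big)\beta,\tag{11}$$

and the middle factor lies in $[1/4,1]$ because $k\le n/2$.

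**Orders $1\le p<k$.** By (6), a fraction $(k-p)/(n-p)\le1/2$ of the numbers $\lambda_{p+1},\dots,\lambda_n$ equal $\lambda_k$. The others equal $\sigma=(1-\tau)\lambda_k$. Hence (8) gives $\mu_p\le(1+\eta)(1-\tau/2)\lambda_k$. For $p<j\le k$, therefore,

$$\frac{\hat\lambda_j}{\mu_p}\ge\frac{1-\eta}{(1+\eta)(1-\tau/2)}\ge\frac{1-\tau/8}{1-3\tau/8}\ge1+\frac\tau4.$$

By (9)–(11),

$$\mathsf{MDL}(p)-\mathsf{MDL}(k)\ge(k-p)\Big(\frac{\tau^2}{64}-\beta\Big)>0.$$

This proves $k^\star\ge k$.

**Orders $k<p\le n$.** For $k<j\le p$, we have $(1-\eta)\sigma\le\mu_p\le\hat\lambda_j\le(1+\eta)\sigma$. Since $\eta\le1/8$, this gives $1\le\hat\lambda_j/\mu_p\le1+3\eta$. By (9)–(11),

$$\mathsf{MDL}(p)-\mathsf{MDL}(k)\ge(p-k)\Big(\frac\beta4-\frac{9\eta^2}2\Big).$$

Under (4) the right side is positive, so $k^\star=k$. ∎

### B. Proof of Theorem 2 (Problem 2)

Let $\varepsilon=\|\widehat C-C\|_2$. By (5) and Proposition 1 applied to the $y^{(\ell)}$, we have $\varepsilon\le\Delta/(4\sqrt n)$ with probability at least $1-\delta$. We work on this event.

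**The planted partition has small cost.** By (7),

$$(\hat\lambda_j-\sigma)(I-P)\hat v_j=(I-P)(\widehat C-C)\hat v_j.$$

The right side has norm at most $\varepsilon$. For $j\le k$, (1) and (6) give $\hat\lambda_j-\sigma\ge\Delta-\varepsilon\ge3\Delta/4$. Therefore

$$F(P)=\sum_{j\le k}\|(I-P)\hat v_j\|_2^2\le\frac{k\varepsilon^2}{(\Delta-\varepsilon)^2}\le\frac1{9s}.\tag{12}$$

**The output is close to $P$.** Any partition projector $Q$ and the matrix $\widehat V\widehat V^\top$ are orthogonal projectors of rank $k$, so

$$\|Q-\widehat V\widehat V^\top\|_F^2=2k-2\operatorname{tr}(\widehat V^\top Q\widehat V)=2F(Q).$$

Now let $Q$ be the output of Algorithm 2. Since $F(Q)\le F(P)$, the triangle inequality gives

$$\|Q-P\|_F^2\le\Big(\sqrt{2F(Q)}+\sqrt{2F(P)}\Big)^2\le8F(P)<\frac1s.\tag{13}$$

**No wrong partition is that close.** Suppose $Q\ne P$. Both partitions have $k$ nonempty parts, so $Q$ splits some community. That is, some cluster contains exactly $t$ of its nodes, with $0<t<s$. At least $2t(s-t)\ge2(s-1)\ge s$ ordered pairs $(i,j)$ then have $P_{ij}=1/s$ and $Q_{ij}=0$. Thus $\|Q-P\|_F^2\ge1/s$, contradicting (13). ∎

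**Remark 2.** Suppose that $k$-means is solved only within a factor $\alpha\ge1$ of the optimum. Then (13) becomes $\|Q-P\|_F^2\le8\alpha F(P)$. Exact recovery follows after multiplying the right side of (5) by $\alpha$.

## VII. Discussion

Both arguments use the fact that the bottom $n-k$ eigenvalues of $C$ coincide. For order selection, this makes each superfluous order worth only $O(\eta^2)$ in fit. For partition recovery, it reduces eigenvector perturbation to division by the scalar $\hat\lambda_j-\sigma$.

The shorter route also avoids three steps in the January 2020 version of [1] that need repair or further justification:

- Its Lemma 1 uses $\sum_{j\in\mathcal S}|\hat\lambda_j-\lambda_j|\le\sqrt{|\mathcal S|}\,\|\widehat C-C\|_2$. This fails for $\widehat C=C+\varepsilon I$ when $|\mathcal S|>1$.
- Its consistency proof passes from population to sample eigenvalues without a rate, although the MDL margin for $p>k$ tends to zero.
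- Its Lemma 3 treats one mislabeled node, and asserts without proof that the cost increases with the number of errors.

Condition (4) addresses the question on overestimation raised in [1, Section VIII]. It requires $m>(2n/\delta)^{54r/(n\sigma)}$, which is polynomial in $n/\delta$ when $r=O(n\sigma)$. We do not claim that it is sharp. Finding the true sample requirement under boundedness alone is a natural next problem.

## Appendix: Comparison with the Factors Suppressed in [1]

This appendix is not needed for the proofs above. It compares our conditions with those inside the proofs of [1].

**Problem 1.** Let $\rho=\Delta/(n\sigma)$. The large-$n$ hypothesis of [1] is used in the form $\log(1+n\rho)=o(n\log(1+\rho))$. This forces $n\rho\to\infty$, whereas Remark 1 needs only $n\rho\ge1$.

Both algorithms are scale invariant, so normalize $\|C\|_2=1$. Up to its unspecified constants, the proof in [1] then requires $m\gtrsim r/(n\sigma^2\log^2(1+\rho))$. Since $n\sigma\log^2(1+\rho)\le n\sigma\rho=\Delta\le1$, this quantity is at least $r/\sigma$. Up to constants and logarithms, $r/\sigma$ is what (3) requires when $n\rho\ge1$.

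**Problem 2.** The proof in [1] arrives at the threshold $\Delta/(1+\sqrt{2(n+k)})$ for $\varepsilon$. This is within an absolute factor of our $\Delta/(4\sqrt n)$, and a finer pair count recovers the constant too.

Let $Q\ne P$. The entries of $Q$ sum to $n$, so

$$\|Q-P\|_F^2=2k-2\operatorname{tr}(PQ)=\frac2s\sum_{i\not\sim j}Q_{ij}.$$

A cluster of size $t$ that meets more than one community contributes at least $2(t-1)/t\ge1$ to the sum. If some cluster has more than $s$ nodes, the sum is therefore at least $2s/(s+1)$. Otherwise every cluster has exactly $s$ nodes, at least two clusters are mixed, and the sum is at least $2$.

In both cases $\|Q-P\|_F^2\ge4/(s+1)$. For any $\varepsilon<\Delta$, the arguments for (12) and (13) show that the output satisfies $\|Q-P\|_F^2\le8k\varepsilon^2/(\Delta-\varepsilon)^2$. Recovery is thus exact whenever $\varepsilon<\Delta/(1+\sqrt{2(n+k)})$.
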